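# Privacy Amplification by Gaussian Mixing: Rényi Differential Privacy Beyond Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shuffling, subsampling and Gaussian sketching all multiply a data matrix on the left by a secret random matrix. The first two amplify the privacy of every local randomizer. We show that the third does too, and we determine by how much. Suppose that $n$ users produce $\varepsilon_0$-locally private reports in $\mathbb R^d$, and that only a noiseless Gaussian sketch of the reports, with $k$ rows, is published. We prove that the Rényi privacy loss of order $\alpha$ is $O(\alpha kd(e^{\varepsilon_0}-1)^2/n^2)$, over the range of orders in which shuffling gives a loss proportional to $1/n$. Nothing is assumed about the norms, moments or conditioning of the reports. The smaller of this rate and the shuffling rate is optimal, and the leading constant is $1/4$ when $k\gg1$ and $kd\ll ne^{-\varepsilon_0}$. The main ingredient is a distribution-free inequality: a Gaussian sketch of independent rows explains only $O(kd)$ of the variance of any sum of bounded functions of the rows, however many rows there are.

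## 1 Introduction

Large datasets are often collected from individuals who do not fully trust the collector. Differential privacy (DP) [Dwork et al., 2006] accommodates them through its local model, in which each user randomizes their own record. *Amplification* theorems show that a simple operation on the resulting reports makes the published output much more private than any single report. The standard operations are subsampling [Kasiviswanathan et al., 2011] and shuffling [Erlingsson et al., 2019; Cheu et al., 2019]. Their guarantees hold whichever local randomizer is used.

Sketching is a third operation, usually applied to save computation. Lev et al. [2025] analyze the *Gaussian mixing mechanism*
$$
X\mapsto \mathsf SX+\sigma\xi,\qquad \mathsf S\sim\mathcal N(0,\mathbb I_{k\times n}),\quad \xi\sim\mathcal N(0,\mathbb I_{k\times d}). \tag{GaussMix}
$$
They motivate it by observing that shuffling and subsampling are also random left-multiplications, and they point out that its guarantee resembles amplification. That guarantee concerns a fixed matrix, however. It requires bounded rows, together with either additive noise or a large minimum eigenvalue.

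We ask whether the resemblance is a theorem. Let user $i$ pass a record $x_i$ through an arbitrary $\varepsilon_0$-local randomizer $\mathcal R$ with values in $\mathbb R^d$. Stack the independent reports $\mathsf y_i\sim\mathcal R(x_i)$ as the rows of $\mathsf Y$, and publish
$$
\mathcal M_{\mathcal R}(X):=\mathsf S\mathsf Y=\sum_{i=1}^n\mathsf s_i\mathsf y_i^\top ,\tag{LocalMix}
$$
where $\mathsf s_i$ is the $i$th column of $\mathsf S$. No noise is added. Each user can draw their own $\mathsf s_i$, so an ideal secure sum implements the mechanism. *How private is LocalMix, for the worst randomizer?*

**Intuition for LocalMix.** Given $\mathsf Y$, the rows of the sketch are independent samples from $\mathcal N(0,\mathsf Y^\top\mathsf Y)$. The sketch therefore measures the Gram matrix only to *relative* precision. If the reports are bits, their sum is seen with an error of order $n/\sqrt k$, whereas shuffling hides a user only in fluctuations of order $\sqrt n$.

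A general randomizer is harder to handle. It can spread its reports over many scales and subspaces, so that some reports are plainly visible in the sketch. The small size of the output is no protection in itself, because one real number can encode all the reports. We show that on average only $O(kd)$ reports are visible, and that the others act together like a quadratic form in $kd$ Gaussian variables.

**Contributions.**

- **An amplification theorem for mixing.** For constant $\varepsilon_0$ and every randomizer, LocalMix is $(\varepsilon,\delta)$-DP with $\varepsilon=O\big((\sqrt{kd\log(1/\delta)}+\log(1/\delta))/n\big)$. Shuffling gives $\sqrt{\log(1/\delta)/n}$. Our Rényi bound (Theorem 1) interpolates between the two rates.
- **Matching lower bounds.** The Rényi bound is optimal up to a universal constant for all $k$ and $d$. Its leading constant is exact when $k$ is large and mixing dominates shuffling (Theorem 2).
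- **A limit on what a sketch reveals.** We bound the posterior mean of any bounded additive statistic, uniformly over $n$ and the row distributions (Lemma 1). It follows that, for large $k$, no encoding of the records allows unbiased estimation of a prevalence $t\le1/2$ with relative error below $(1-o(1))\sqrt{2/(kd)}$.

**Organization of the Paper.** Sections 2 and 3 cover related work and background. Section 4 contains the privacy analysis, and Section 5 applies it to regression, counting and estimation. The appendices hold the full proofs.

## 2 Related Work

The privacy of Gaussian sketches was studied by Zhou et al. [2009], Blocki et al. [2012] and Sheffet [2019]. Lev et al. [2025] found the Rényi curve for a fixed matrix, and later developed iterative and fast variants [Lev et al., 2026a,b]. These analyses rely on bounds on the rows and on the spectrum or noise level. Zhou et al. [2007] and Pilanci and Wainwright [2015] bound the mutual information between random data and its sketch, which does not give DP. Ding et al. [2022] treat a setting close to ours: users add Gaussian noise, and the reports are multiplied by a random orthogonal matrix. Their analysis is specific to that randomizer.

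The law of $\mathsf{SY}$ does not depend on the order of the reports, so every shuffling bound applies to LocalMix. To our knowledge, these were the best bounds available for arbitrary randomizers. Feldman et al. [2021] obtain the optimal $(\varepsilon,\delta)$ rate for shuffling. Feldman et al. [2023] obtain the optimal Rényi rate $O(\alpha e^{\varepsilon_0}/n)$, for $\varepsilon_0>1$ and $\alpha\le cn/(\varepsilon_0e^{\varepsilon_0})$. Takagi and Liew [2026] and Shvets [2026] give finer asymptotics for a given randomizer. Balle et al. [2019a] study amplification by "mixing" in the sense of uniformly contracting Markov kernels. The kernel $Y\mapsto\mathsf SY$ has no such contraction, since it maps matrices with different row spaces to mutually singular laws.

Our proofs use several existing ideas. The reduction to identically distributed reports is the privacy blanket of Balle et al. [2019b], and the shuffling term in Theorem 1 comes from that technique. Cohen et al. [2015] showed that few rows have high leverage with respect to a uniform subsample. We need an exponential-moment version of this fact, which we prove using maximum-volume bases, as in barycentric spanners [Awerbuch and Kleinberg, 2008]. We combine the shuffling and mixing bounds by the averaging argument in Blachman's [1965] proof of the Fisher information inequality.

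## 3 Preliminaries

**Basic Notation.** The law of a $k\times n$ matrix of independent standard Gaussians is $\mathcal N(0,\mathbb I_{k\times n})$, and $\mathsf S$ is always independent of the reports. For vectors $y_1,\dots,y_n$ and $B\subseteq[n]$, we write $\Sigma_B=\sum_{i\in B}y_iy_i^\top$. The symbol $\preceq$ denotes the semidefinite order, and $e_1,\dots,e_d$ is the standard basis. A constant such as $C_\eta\ge1$ depends only on its subscript and may change between occurrences.

**Differential Privacy.** Datasets $X\simeq X'$ are neighbors if they differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(X')\in E)+\delta$ for all neighbors and all events $E$. For $\varepsilon_0>0$, an *$\varepsilon_0$-local randomizer* satisfies $\Pr(\mathcal R(x)\in E)\le e^{\varepsilon_0}\Pr(\mathcal R(x')\in E)$ for all records $x,x'$ and all events $E$.

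Rényi DP [Mironov, 2017] measures privacy loss by $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$.

**Definition 1** (tCDP [Bun et al., 2018]). A mechanism is $(\rho,w)$-tCDP if $D_\alpha(\mathcal M(X)\|\mathcal M(X'))\le\rho\alpha$ whenever $X\simeq X'$ and $1<\alpha<w$.

**Proposition 1** (from Bun et al. [2018, Lemma 6]). *For every $\delta\in(0,1)$, a $(\rho,w)$-tCDP mechanism is $(\varepsilon,\delta)$-DP with $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}+\log(1/\delta)/(w-1)$.*

**Gaussian mixing.** Suppose the rows of $X$ have norm at most $C_X$ and $\lambda_{\min}(X^\top X)\ge\bar\lambda$, and put $\gamma=(\sigma^2+\bar\lambda)/C_X^2$. For $1<\alpha<\gamma$, Lev et al. [2025, Lemma 1] bound the Rényi loss of GaussMix by
$$
\varphi(\alpha;k,\gamma)=\frac{k}{2(\alpha-1)}\log\frac{(1-1/\gamma)^\alpha}{1-\alpha/\gamma}.
$$
Expanding the logarithms shows that $\varphi\ge\alpha k/(4\gamma^2)$, with asymptotic equality as $\alpha/\gamma\to0$. We use this curve only for comparison.

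We also need the geometric Brascamp–Lieb inequality in its Gaussian form.

**Proposition 2** ([Ball, 1989; Barthe, 1998]). *Let $\Pi_i$ be orthogonal projections of a Euclidean space, and let $h_i>0$ satisfy $\sum_ih_i\Pi_i=\mathbb I$. For a standard Gaussian vector $\mathsf G$ and measurable functions $F_i\ge0$,*
$$
\mathbb E\prod_iF_i(\Pi_i\mathsf G)^{h_i}\le\prod_i\big(\mathbb E F_i(\Pi_i\mathsf G)\big)^{h_i}.
$$

## 4 Rényi-DP Analysis of Amplification by Mixing

We first bound how far a sketch can move an observer's estimate of an additive statistic. The lemma makes no privacy assumption.

**Lemma 1.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let the rows $\mathsf y_1,\dots,\mathsf y_n\in\mathbb R^d$ of $\mathsf Y$ be independent, with arbitrary laws. Let $f_i:\mathbb R^d\to[-1,1]$ satisfy $\mathbb Ef_i(\mathsf y_i)=0$ and $\sum_i\mathbb Ef_i(\mathsf y_i)^2\le v$, where $v>0$. Then*
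$$
T:=\mathbb E\Big[\sum_{i=1}^nf_i(\mathsf y_i)\,\Big|\,\mathsf{SY}\Big]
$$
*satisfies*
$$
\log\mathbb Ee^{\lambda T}\le(1+\eta)\,\frac{\lambda^2}{2}\left(\frac1v+\frac{2}{(k+C_\eta)d}\right)^{-1}\qquad\text{for }|\lambda|\le1/C_\eta. \tag{1}
$$

The statistic itself can have variance $n$. The part that the sketch explains has variance $O(kd)$.

*Proof sketch.* Let $L_i$ be the likelihood ratio, given $\mathsf Y$, between the sketch without row $i$ and the full sketch. The sketch without row $i$ is independent of $\mathsf y_i$. We may therefore replace $f_i(\mathsf y_i)$ by $f_i(\mathsf y_i)(1-L_i)$ without changing $T$.

If row $i$ has leverage $h_i=O(1/k)$, then $1-L_i$ behaves like $h_i(\chi^2_k-k)/2$. The leverages sum to at most $d$, and Proposition 2 bounds the sum of these dependent terms as though there were only $d$ independent ones.

Rows of larger leverage are left unmodified. To keep the terms centered, we classify rows by their leverage with respect to a held-out random subset. Only $O(kd)$ rows are then classified as large, with an exponential tail. Appendices A and B give the details. ∎

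Applying the lemma to the likelihood ratio of a local randomizer gives our main result.

**Theorem 1.** *For every $\eta\in(0,1]$ there is a constant $C_\eta$ such that the following holds for all $k,d\ge1$, $\varepsilon_0>0$ and $n\ge C_\eta(1+\varepsilon_0)e^{\varepsilon_0}$. For every $\varepsilon_0$-local randomizer with values in $\mathbb R^d$, LocalMix is $(\rho,w)$-tCDP with*
$$
\rho=\frac{(1+\eta)\,(e^{\varepsilon_0}-1)^2}{n(e^{\varepsilon_0}+1)+\dfrac{4n^2}{(k+C_\eta)d}},\qquad w=\frac{n}{C_\eta\,\varepsilon_0e^{\varepsilon_0}}. \tag{2}
$$

The first term in the denominator is the contribution of shuffling, and the second is that of mixing. The two add in $1/\rho$, and mixing dominates once $n\gg kde^{\varepsilon_0}$.

*Proof sketch.* The blanket decomposition hides the differing user in a crowd of identically distributed reports. Let $m$ be the size of the crowd, including that user. By exchangeability, the difference of the two output densities is $1/m$ times a posterior mean of the kind in Lemma 1. We then convert (1) into a bound on the Rényi divergence. See Appendix C. ∎

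**Corollary 1.** *There is a universal constant $C$ such that, if $n\ge C(1+\varepsilon_0)e^{\varepsilon_0}$ and $\delta\le1/2$, then LocalMix is $(\varepsilon,\delta)$-DP with*
$$
\varepsilon=O\left(\frac{(e^{\varepsilon_0}-1)\sqrt{kd\log(1/\delta)}+\varepsilon_0e^{\varepsilon_0}\log(1/\delta)}{n}\right).
$$

*Proof.* Take $\eta=1$ and $C=2C_1$. Then $w\ge2$, $\rho\le1$ and $\rho=O(kd(e^{\varepsilon_0}-1)^2/n^2)$. Apply Proposition 1. ∎

**Tightness of Bound.** Randomized response along a random coordinate axis gives a matching lower bound, which we prove in Appendix D.

**Theorem 2.** *Let $n,k,d\ge1$ and $\varepsilon_0>0$, and put $n'=n+e^{\varepsilon_0}-1$. There are an $\varepsilon_0$-local randomizer and neighbors $X\simeq X'$ such that, for all $\alpha>1$,*
$$
D_\alpha(\mathcal M_{\mathcal R}(X)\|\mathcal M_{\mathcal R}(X'))\ge\max\left\{\frac{(e^{\varepsilon_0}-1)^2}{2(1+\frac4k)\,n'e^{\varepsilon_0}+\frac{4n'^2}{kd}},\ \ \varepsilon_0-\frac{ne^{-\varepsilon_0}}{\alpha-1}\right\}.
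$$

Letting $\alpha\downarrow1$ shows that the first expression is a lower bound on any valid $\rho$. Under the hypothesis of Theorem 1, the best $\rho$ that holds for all randomizers is therefore
$$
\Theta\left(\frac{(e^{\varepsilon_0}-1)^2}{n^2}\,\min\{kd,\ ne^{-\varepsilon_0}\}\right).
$$
Now let $k\to\infty$ and $kd=o(ne^{-\varepsilon_0})$, and consider orders up to any $w=o(n/(\varepsilon_0e^{\varepsilon_0}))$. The best $\rho$ is then
$$
(1+o(1))\,\frac{kd\,(e^{\varepsilon_0}-1)^2}{4n^2}. \tag{3}
$$
To first order, this is the slope of the GaussMix curve $\varphi(\alpha;kd,\,n/(e^{\varepsilon_0}-1))$, with $kd$ in place of $k$.

The second expression in Theorem 2 explains the truncation. At $\alpha=1+2n/(\varepsilon_0e^{\varepsilon_0})$, the loss is already at least $\varepsilon_0/2$.

**Comparison to Existing Literature.** For constant $\varepsilon_0$, the available bounds for a noiseless sketch are as follows.

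| Analysis | Assumption on the reports | Order of $D_\alpha/\alpha$ |
|---|---|---|
| Shuffling [Feldman et al., 2023] | local privacy | $1/n$ |
| Fixed matrix [Lev et al., 2025] | row bound and eigenvalue bound | $kd^2/n^2$ at best |
| Theorem 1 (optimal) | local privacy | $\min\{1/n,\ kd/n^2\}$ |

The second row uses $\bar\lambda\le nC_X^2/d$, which forces $\gamma\le n/d$ when $\sigma=0$. That analysis is tight for fixed matrices and does not need local privacy. Local randomization removes both of its assumptions and saves a further factor of $d$.

The rate $kd/n^2$ is also the one obtained by sampling $kd$ reports and shuffling them [Girgis et al., 2021]. A uniform sample can miss whole directions of $\mathsf Y$, whereas a sketch with $k\gg d$ approximates every quadratic form of $\mathsf Y^\top\mathsf Y$.

**The Role of Gaussian Entries.** Theorem 1 fails for a plain sum and for random signs, even when $k=d=1$. Let each user report $\mathsf b_i3^{\mathsf j_i}$, where $\mathsf b_i\in\{0,1\}$ is a randomized-response bit and $\mathsf j_i$ is uniform on $[M]$. With probability at least $1-n^2/M$, the exponents are distinct. The number of nonzero balanced-ternary digits of $\sum_i\pm\mathsf b_i3^{\mathsf j_i}$ is then $\sum_i\mathsf b_i$. Let $M\to\infty$. By lower semicontinuity of $D_\alpha$, the worst-case loss is at least that of shuffled randomized response.

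## 5 Applications

### 5.1 Least Squares on Randomized Reports

Suppose each report consists of $d-1$ randomized covariates and a randomized response. Let $L(\theta)$ be the least-squares loss *on the reports*, and let $\hat\theta$ minimize the same loss on $\mathsf{SY}$.

**Corollary 2.** *Let $\chi\in(0,1]$ and $k=\lceil d+d/\chi\rceil$. For every randomizer, $\mathbb E[L(\hat\theta)\mid\mathsf Y]\le(1+\chi)\min_\theta L(\theta)$. If $\varepsilon_0=O(1)$ and the hypotheses of Corollary 1 hold, then $\hat\theta$ is $(\varepsilon,\delta)$-DP with*
$$
\varepsilon=O\Big(\frac{d\sqrt{\log(1/\delta)/\chi}+\log(1/\delta)}{n}\Big).
$$

*Proof.* The utility statement is standard [Bartan and Pilanci, 2023]. Let $r\le d-1$ be the rank of the design. The optimal residual is orthogonal to the design, so their sketches are independent. The formula for the mean of an inverse Wishart matrix then gives the factor $1+r/(k-r-1)\le1+\chi$. Privacy follows from Corollary 1 by post-processing. ∎

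For fixed $\chi$ and $\delta$, a central guarantee of $\varepsilon$ thus needs $n=O(d/\varepsilon)$ users. The shuffling bound needs order $1/\varepsilon^2$, and the fixed-matrix bound needs at least order $d^{3/2}/\varepsilon$.

### 5.2 Counting Queries

The next example shows that the amplified guarantee can come with the accuracy of the central model. Let $x_i\in\{0,1\}^d$ and $c_j=\sum_ix_i(j)$. Each user picks a uniform coordinate $\mathsf j$, applies $\varepsilon_0$-randomized response to $x_i(\mathsf j)$ to obtain a bit $\mathsf b$, and reports $\mathsf b\,e_{\mathsf j}$.

Put $\zeta=n/(e^{\varepsilon_0}-1)$ and $\tau=\tanh(\varepsilon_0/2)$. The number $N_j$ of reports equal to $e_j$ is a sum of independent indicators with mean $\tau(\zeta+c_j)/d$. Given $N_j$, column $j$ of the sketch is $\mathsf Z_j\sim\mathcal N(0,N_j\mathbb I_k)$. Hence $\hat c_j=d\|\mathsf Z_j\|^2/(k\tau)-\zeta$ is unbiased, and the law of total variance gives
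$$
\operatorname{Var}\hat c_j\le\frac2k(\zeta+c_j)^2+\Big(1+\frac2k\Big)\frac d\tau(\zeta+c_j).
$$
In the regime of (3), the right side equals $(1+o(1))(1+c_j/\zeta)^2\,d/(2\rho)$. The central Gaussian mechanism with the same $\rho$ has variance $d/(2\rho)$. The two agree to first order whenever $c_j=o(\zeta)$.

### 5.3 A Limit on Estimation from Any Encoding

Lev et al. [2025] ask which further learning problems can be cast in a form suited to mixing. Lemma 1 gives a restriction that no encoding of individual records can avoid. Suppose a binary attribute has prevalence $t\in(0,1/2]$, and its two values are encoded by arbitrary laws $P_0,P_1$ on $\mathbb R^d$. The rows are independent draws from $P_t=(1-t)P_0+tP_1$. Local privacy is not assumed.

**Corollary 3.** *For all $n$, $P_0$ and $P_1$, the Fisher information about $t$ in $\mathsf{SY}$ is at most $(1+\eta)(k+C_\eta)d/(2t^2)$. The same bound holds for $\mathsf{SY}+\sigma\xi$.*

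*Proof.* The score of one row is $d(P_1-P_0)/dP_t$, which is centered and bounded in absolute value by $1/t$. The score of the sketch is the conditional expectation of the sum of the row scores, so it equals $T/t$ for a variable $T$ as in Lemma 1. Letting $\lambda\to0$ in (1) bounds $\mathbb ET^2$. Independent noise cannot increase Fisher information. ∎

By the Cramér–Rao inequality, every unbiased estimator has standard deviation at least $(1-o(1))\,t\sqrt{2/(kd)}$ as $k\to\infty$, however large $n$ is. The constant is attained. Take $P_0$ to be the point mass at $0$ and $P_1$ to be uniform on $\{e_1,\dots,e_d\}$. Then $\|\mathsf{SY}\|_F^2/(kn)$ is unbiased, and its variance tends to $2t^2/(kd)$ as $n\to\infty$.

## 6 Discussion and Conclusion

Gaussian mixing amplifies every pure local randomizer, and it does so more strongly than shuffling once the number of users is well above $kde^{\varepsilon_0}$. We determined the optimal tCDP parameter up to a constant for all sketch sizes, and to first order in the regime of (3).

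The constant $C_\eta$ from our proof is large, so Theorem 1 does not yet give a practical numerical accountant. We also do not determine the exact constant for small $k$. When shuffling dominates and $k$ is large, our upper and lower bounds differ by a factor of up to $2+o(1)$. Finally, the analysis assumes non-interactive reports and exact Gaussian entries. The example with random signs shows that a finite-precision implementation needs its own analysis.

## A Auxiliary Lemmas

The first lemma counts the rows that have high leverage with respect to a random subset.

**Lemma 2.** *Fix $y_1,\dots,y_n\in\mathbb R^d$, $\gamma\ge1$ and $b\in(0,1)$. Let $B\subseteq[n]$ contain each index independently with probability $b$, and let*
$$
N=\#\{i\notin B:\ \gamma y_iy_i^\top\not\preceq\Sigma_B\}.
$$
*Then $\mathbb Ee^{\theta N}\le\exp(50\,\theta\gamma d/b^2)$ for $0\le\theta\le b^2/10$.*

*Proof.* We reveal $B$ by querying indices adaptively. A queried index is a *hit* if it belongs to $B$, and a *miss* otherwise. An index is *live* if it is a hit or has not been queried. Let $H$ denote the current set of hits.

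**Phase 1: finding a basis.** In round $t=1,2,\dots$, let $W_t$ be the span of the live vectors. If the hits span $W_t$, end the phase. Otherwise, choose a set $J_t$ of unqueried indices such that $H\cup J_t$ indexes a basis of $W_t$ of the largest possible volume, and query all of $J_t$. The hits remain linearly independent, so such a set always exists.

Let $H_t$ be the set of hits in round $t$. Put $H_{<t}=\bigcup_{s<t}H_s$, $r_t=|H_t|$ and $n_1=\sum_t|J_t|$. At the end of the phase, $H^\circ=\bigcup_tH_t$ indexes a basis of the span $W$ of the live vectors. Since $W\subseteq W_t$, we have $|J_t|\ge\sum_{s\ge t}r_s$, and therefore
$$
\sum_tt\,r_t\le n_1. \tag{4}
$$
If $W=\{0\}$, no further queries are needed. Assume otherwise.

Let $\Gamma_t:W\to\mathbb R^{H_t}$ return the coordinates along $H_t$ in the basis indexed by $H_{<t}\cup J_t$. For any set $I$ of $r_t$ indices that are live at the end of the phase, we claim that
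$$
\big|\det(\Gamma_ty_i)_{i\in I}\big|\le1 .
$$
The determinant vanishes if $I$ meets $H_{<t}$. Otherwise $I$ was unqueried at the start of round $t$, and it is disjoint from the misses $J_t\setminus H_t$. The absolute determinant is the factor by which the volume changes when $J_t$ is replaced by $(J_t\setminus H_t)\cup I$. This factor is at most $1$ by the choice of $J_t$.

Stack the maps $\Gamma_t$ into one map $\Gamma$. The matrix $(\Gamma y_i)_{i\in H^\circ}$ is block triangular with identity diagonal blocks, so its determinant is $1$. Let $M$ be any set of at most $d+s$ live indices, and take determinants of Gram matrices on $W$. Fischer's inequality and the Cauchy–Binet formula give
$$
\frac{\det\Sigma_M}{\det\Sigma_{H^\circ}}=\det\sum_{i\in M}(\Gamma y_i)(\Gamma y_i)^\top\le\prod_t\det\sum_{i\in M}(\Gamma_ty_i)(\Gamma_ty_i)^\top\le\prod_t\binom{d+s}{r_t}.
$$
Apply $\binom mr\le x^{-r}e^{mx}$ with $x=2^{-t}/(1+s/d)$, and then use (4). This yields
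$$
\frac{\det\Sigma_M}{\det\Sigma_{H^\circ}}\le2^{n_1}e^d(1+s/d)^d. \tag{5}
$$

**Phase 2: greedy queries.** Give each unqueried index the score $y_i^\top\Sigma_H^{-1}y_i$, with the inverse taken on $W$. While some score exceeds $1/\gamma$, query an index of largest score. Let $n_2$ be the number of these queries. Scores never increase, and a hit with score $\ell$ multiplies $\det\Sigma_H$ by $1+\ell$. We count the hits using $\log(1+x)\le x/4+2/3$.

Suppose $s$ hits have score greater than $1$. These come first, so (5) gives $2^s\le2^{n_1}e^d(1+s/d)^d$. Hence $s\le2n_1+4d$.

Next let $u\in\{1,\frac12,\frac14,\dots\}$, and suppose $s$ hits have score in $(u/2,u]$. Together they multiply the determinant by at least $(1+u/2)^s\ge e^{0.4su}$. Just before the first of them, every score is at most $u$. By the AM–GM inequality for eigenvalues, they therefore multiply the determinant by at most $(1+su/d)^d$. Comparing the two bounds gives $s\le5d/u$.

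Summing over $u>1/\gamma$, we find that Phase 2 has at most $2n_1+14\gamma d$ hits.

**Counting queries.** At the end, every unqueried index satisfies $\gamma y_iy_i^\top\preceq\Sigma_H\preceq\Sigma_B$. Thus $N\le n_1+n_2$.

The answers to successive queries are independent Bernoulli$(b)$ variables, and we pad them with further independent coins. A phase with at most $s$ hits is no longer than the waiting time for $\lfloor s\rfloor+1$ hits. For $\theta\le b/2$, the waiting time for one hit has moment generating function
$$
\frac{b}{e^{-\theta}-1+b}\le\frac1{1-\theta/b}\le e^{2\theta/b}.
$$
Apply this first to Phase 2, conditionally on Phase 1. Then apply it to Phase 1, which has at most $d$ hits, with $5\theta/b\le b/2$ in place of $\theta$. We obtain
$$
\mathbb Ee^{\theta(n_1+n_2)}\le e^{30\theta\gamma d/b}\,\mathbb Ee^{5\theta n_1/b}\le e^{30\theta\gamma d/b+20\theta d/b^2}\le e^{50\theta\gamma d/b^2}.\qquad∎
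$$

The second lemma describes the effect of deleting one row of small leverage. For $0\le h<1$, define
$$
\mathcal L_h(x)=(1-h)^{-k/2}\exp\Big(-\frac{hx}{2(1-h)}\Big).
$$

**Lemma 3.** *Let $b\in(0,1/2]$, $\gamma=1+b^5k$ and $0<h\le1/(1+\gamma)$. If $\mathsf q\sim\chi^2_k$, then*
$$
\log\mathbb E\exp\Big(\mu\,\frac{1-\mathcal L_h(\mathsf q)}h\Big)\le\Big(\frac{k}{4(1-b)^2}+C_b\Big)\mu^2\qquad\text{for }|\mu|\le1/C_b.
$$

*Proof.* Write $(1-\mathcal L_h(x))/h=(x-k)/2+r(x)$. Since $\mathbb E\mathcal L_h(\mathsf q)=1$, we have $\mathbb Er(\mathsf q)=0$. Put $\ell=h/(1-h)\le b^{-5}/k$. Then $r'(x)=(e^{A(x)}-1)/2$, where
$$
A(x)=(k/2+1)\log(1+\ell)-\ell x/2 .
$$
For $x\ge0$, we have $A(x)\le2b^{-5}$ and
$$
|A(x)|\le\ell|x-k|/2+\ell+k\ell^2/4\le C_b(|x-k|+1)/k .
$$
Hence $|r'(x)|\le C_b\min\{1,(|x-k|+1)/k\}$. Integrating from $k$ gives
$$
|r(\mathsf q)-r(k)|\le C_b\big(1+\min\{|\mathsf q-k|,\ (\mathsf q-k)^2/k\}\big).
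$$
By the standard chi-square tail bound, the minimum exceeds $s$ with probability at most $2e^{-s/8}$. So $r(\mathsf q)$ is a centered variable with sub-exponential norm at most $C_b$. Consequently $\log\mathbb Ee^{\mu r(\mathsf q)}\le C_b\mu^2$ for $|\mu|\le1/C_b$.

For the linear term and $|\mu|<1$,
$$
\log\mathbb Ee^{\mu(\mathsf q-k)/2}=-\frac k2\big(\mu+\log(1-\mu)\big)\le\frac{k\mu^2}{4(1-|\mu|)}.
$$
Combine the two bounds by Hölder's inequality with exponents $1/(1-b)$ and $1/b$, and require also $|\mu|\le b(1-b)$. ∎

## B Proof of Lemma 1

Choose $b\in(0,1/2]$ with $(1-b)^{-7}+800b\le1+\eta$, and set $\gamma=1+b^5k$. Write $\mathsf Z=\mathsf{SY}$, and abbreviate $f_i(\mathsf y_i)$ to $f_i$.

**Step 1: holding out a random subset.** Let $B$ contain each index with probability $b$, independently of everything else. Then
$$
(1-b)T=\mathbb E\Big[\sum_{i\notin B}f_i\,\Big|\,\mathsf Z\Big]. \tag{6}
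$$
Let $\mathcal F$ be the $\sigma$-field generated by $B$ and $(\mathsf y_j)_{j\in B}$. The ellipsoid $\mathcal E=\{y:\gamma yy^\top\preceq\Sigma_B\}$ is determined by $\mathcal F$. Given $\mathcal F$, the rows outside $B$ are independent and keep their original laws.

For $i\notin B$, let $p_i=\Pr(\mathsf y_i\notin\mathcal E\mid\mathcal F)$. If $p_i\le b$, define
$$
m_i=\frac{\mathbb E[f_i\mathbf 1\{\mathsf y_i\in\mathcal E\}\mid\mathcal F]}{1-p_i},\qquad a_i=(f_i-m_i)\,\mathbf 1\{\mathsf y_i\in\mathcal E\}.
$$
If $p_i>b$ or $i\in B$, set $a_i=0$. Since $f_i$ is centered, $|m_i|\le p_i/(1-p_i)$. Thus $\mathbb E[a_i\mid\mathcal F]=0$ and $|a_i|\le1/(1-b)$.

**Step 2: rows of high leverage.** Let $u_i=f_i-a_i$ and $U=\sum_{i\notin B}u_i$. Given $\mathcal F$, the terms of $U$ are independent, centered and bounded by $1$. They also satisfy $\mathbb E[u_i^2\mid\mathcal F]\le p_i/b$. This is immediate when $p_i>b$. When $p_i\le b$, the second moment is at most $p_i+(1-p_i)m_i^2\le2p_i$.

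We have $\sum_{i\notin B}p_i=\mathbb E[N\mid\mathcal F]$, with $N$ as in Lemma 2. Use $e^x\le1+x+x^2$ for $|x|\le1$, then Jensen's inequality, and then Lemma 2 conditionally on $\mathsf Y$. For $\mu^2\le b^3/10$, this gives
$$
\mathbb Ee^{\mu U}\le\mathbb Ee^{\mu^2\mathbb E[N\mid\mathcal F]/b}\le\mathbb Ee^{\mu^2N/b}\le e^{50\mu^2\gamma d/b^3}. \tag{7}
$$

**Step 3: rows of low leverage.** Condition on $(\mathsf Y,B)$. Let $r$ be the rank of $\mathsf Y$, and factor $\mathsf Y=O\Lambda$, where $O\in\mathbb R^{n\times r}$ has orthonormal columns. Write row $i$ of $O$ as $\sqrt{h_i}\,o_i^\top$, with $\|o_i\|=1$ when $h_i>0$. The number $h_i$ is the leverage of row $i$, and
$$
\sum_ih_io_io_i^\top=\mathbb I_r,\qquad\sum_ih_i=r\le d.
$$
We have $\mathsf Z=\mathsf G\Lambda$, where $\mathsf G=\mathsf SO\sim\mathcal N(0,\mathbb I_{k\times r})$.

If $a_i\ne0$, then $\gamma\mathsf y_i\mathsf y_i^\top\preceq\Sigma_B\preceq\mathsf Y^\top\mathsf Y-\mathsf y_i\mathsf y_i^\top$, so $h_i\le1/(1+\gamma)$. Put $L_i=\mathcal L_{h_i}(\|\mathsf Go_i\|^2)$ when $a_i\ne0$ and $h_i>0$, and put $L_i=1$ otherwise.

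Let $\mathsf Z_{-i}=\mathsf Z-\mathsf s_i\mathsf y_i^\top$. Deleting row $i$ changes the covariance of each row of $\mathsf G$ from $\mathbb I_r$ to $\mathbb I_r-h_io_io_i^\top$. When $a_i\neq0$, the corresponding density ratio is $L_i$. For every bounded measurable $\Psi$, it follows that
$$
\mathbb E[a_iL_i\Psi(\mathsf Z)]=\mathbb E[a_i\Psi(\mathsf Z_{-i})]=0 .
$$
The last equality holds because, given $\mathcal F$, the variable $a_i$ is centered and independent of $\mathsf Z_{-i}$. Hence $\mathbb E[a_iL_i\mid\mathsf Z]=0$. With $V=\sum_ia_i(1-L_i)$, equation (6) becomes
$$
(1-b)T=\mathbb E[U+V\mid\mathsf Z]. \tag{8}
$$

For the indices with $h_i>0$, the maps $\Pi_i:G\mapsto Go_io_i^\top$ are orthogonal projections of $\mathbb R^{k\times r}$ with $\sum_ih_i\Pi_i=\mathbb I$. Moreover, $L_i$ is a function of $\Pi_i\mathsf G$. Apply Proposition 2 with $F_i=\exp(\mu a_i(1-L_i)/h_i)$, and bound each factor by Lemma 3. For $|\mu|\le1/C_b$, we get
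$$
\log\mathbb E[e^{\mu V}\mid\mathsf Y,B]\le\Big(\frac{k}{4(1-b)^2}+C_b\Big)\mu^2\sum_ih_ia_i^2\le\Big(\frac{k}{4(1-b)^4}+4C_b\Big)d\mu^2. \tag{9}
$$
If $r=0$, then $V=0$ and (9) is trivial.

**Step 4: combining the bounds.** Let $\Phi=\sum_{i=1}^nf_i$. From $e^x\le1+x+e^{|x|}x^2/2$, we obtain
$$
\log\mathbb Ee^{\mu\Phi}\le\frac{\mu^2v}{2(1-b)}\qquad\text{for }|\mu|\le b. \tag{10}
$$
By (8) and the definition of $T$, for every $t\in[0,1]$,
$$
T=\mathbb E\Big[t\Phi+\frac{1-t}{1-b}(U+V)\,\Big|\,\mathsf Z\Big].
$$
The inequalities of Jensen and Hölder give
$$
\log\mathbb Ee^{\lambda T}\le(1-b)\log\mathbb E\exp\Big(\frac{\lambda t\Phi}{1-b}+\frac{\lambda(1-t)V}{(1-b)^2}\Big)+b\log\mathbb E\exp\Big(\frac{\lambda(1-t)U}{b(1-b)}\Big).
$$
In the first term, $\Phi$ is a function of $\mathsf Y$, so we can apply (9) and then (10). In the second term we apply (7), recalling that $\gamma=1+b^5k$. For $|\lambda|\le1/C_b$, the result is
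$$
\log\mathbb Ee^{\lambda T}\le\frac{\lambda^2t^2v}{2(1-b)^2}+\lambda^2(1-t)^2d\Big(\frac{k}{4(1-b)^7}+200bk+C_b\Big).
$$
Let $K=(k+C_\eta)d/2$ with $C_\eta\ge4C_b$. By the choice of $b$, the right side is at most $(1+\eta)\frac{\lambda^2}2\big(t^2v+(1-t)^2K\big)$. Taking $t=K/(v+K)$ gives (1). ∎

## C Proof of Theorem 1

Write $\rho_0=\rho/(1+\eta)$, $\Delta=(e^{\varepsilon_0}-1)/n$ and $\nu=ne^{-\varepsilon_0}$. Fix $\theta\in(0,1/2]$ so that $c:=(1+\theta)^2/(1-\theta)^2$ satisfies $c^3\le1+\eta/2$. We take $C_\eta$ large in terms of $\theta$. Let $1<\alpha<w$, so that $\alpha\varepsilon_0\le\nu/C_\eta$.

**Step 1: the blanket.** Assume that $X$ and $X'$ differ in the first record, and let $P$ and $Q$ be the laws of $\mathcal R(x_1)$ and $\mathcal R(x_1')$. Write the minimum of the $n+1$ measures $P,Q,\mathcal R(x_2),\dots,\mathcal R(x_n)$ as $\beta\omega$, where $\omega$ is a probability measure. Local privacy implies that $dP/d\omega$ and $dQ/d\omega$ take values in $[\beta,\beta e^{\varepsilon_0}]$. Both have mean $1$ under $\omega$, so this interval contains $1$ and $\beta\ge e^{-\varepsilon_0}$.

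Put $\kappa=\beta(e^{\varepsilon_0}-1)$. The functions $dP/d\omega-1$, $dQ/d\omega-1$ and $d(P-Q)/d\omega$ are centered under $\omega$ and bounded in absolute value by $\kappa$. Each has $L^1(\omega)$ norm at most $2$, and hence second moment at most $2\kappa$. For the third function, $|P-Q|\le\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0}+1}(P+Q)$ gives the sharper bound
$$
\mathbb E_\omega\Big(\frac1\kappa\frac{d(P-Q)}{d\omega}\Big)^2\le\frac{2}{\beta(e^{\varepsilon_0}+1)}. \tag{11}
$$

Each user $i\ge2$ can be viewed as drawing from $\omega$ with probability $\beta$, and from a residual law otherwise. Let $m-1\sim\mathrm{Bin}(n-1,\beta)$ count the users who draw from $\omega$. Given the set of these users, the other users $i\ge2$ add to the sketch an independent term whose law is the same under $X$ and $X'$.

Let $P_m$, $Q_m$ and $\Omega_m$ be the laws of $\mathsf Z=\sum_{i\le m}\mathsf s_i\mathsf y_i^\top$ when $\mathsf y_2,\dots,\mathsf y_m\sim\omega$ and $\mathsf y_1$ has law $P$, $Q$ and $\omega$, respectively. Put $p=dP_m/d\Omega_m$ and $q=dQ_m/d\Omega_m$, and let $\psi(t)=t^\alpha-1-\alpha(t-1)\ge0$. Joint convexity and data processing give
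$$
e^{(\alpha-1)D_\alpha(\mathcal M_{\mathcal R}(X)\|\mathcal M_{\mathcal R}(X'))}-1\le\mathbb E\big[q\,\psi(p/q)\big]. \tag{12}
$$
Here and below, the expectation is over $m$ and over $\mathsf Z\sim\Omega_m$. Under $\Omega_m$, the pairs $(\mathsf s_i,\mathsf y_i)$ are exchangeable, so for each $m$,
$$
p=\mathbb E\Big[\frac{dP}{d\omega}(\mathsf y_1)\,\Big|\,\mathsf Z\Big]=\mathbb E\Big[\frac1m\sum_{i\le m}\frac{dP}{d\omega}(\mathsf y_i)\,\Big|\,\mathsf Z\Big]. \tag{13}
$$
The same formula holds for $q$.

**Step 2: the exceptional event.** Define
$$
\mathcal G=\{m\ge(1-\theta)\beta n,\ |p-1|\le\theta,\ |q-1|\le\theta\}.
$$
By a Chernoff bound, the first condition fails with probability at most $e^{-\theta^2\nu/2}$. When it holds, $m/\kappa\ge\nu/2$.

For fixed $m$ and $|\mu|\le1/\kappa$, equation (13) and Jensen's inequality give $\mathbb Ee^{\mu m(p-1)}\le e^{2m\kappa\mu^2}$. Taking $\mu=\pm\theta/(4\kappa)$ yields $\Pr(|p-1|>\theta)\le2e^{-\theta^2m/(8\kappa)}$, and likewise for $q$. Therefore $\Pr(\mathcal G^c)\le5e^{-\theta^2\nu/16}$.

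We always have $q\le e^{\varepsilon_0}$ and $p/q\in[e^{-\varepsilon_0},e^{\varepsilon_0}]$. On this interval, Taylor's theorem gives $\psi\le\frac12\alpha(\alpha-1)e^{\alpha\varepsilon_0}(e^{\varepsilon_0}-1)^2$. Since $e^{\varepsilon_0}-1=\Delta\nu e^{\varepsilon_0}$, we obtain
$$
\mathbb E\big[q\,\psi(p/q);\mathcal G^c\big]\le\tfrac52\alpha(\alpha-1)\Delta^2\nu^2e^{4\alpha\varepsilon_0-\theta^2\nu/16}\le C_\theta\,\alpha(\alpha-1)\Delta^2. \tag{14}
$$
The last step holds once $C_\eta\ge128/\theta^2$, because the exponent is then at most $-\theta^2\nu/32$.

**Step 3: the main term.** Let $g(x)=e^x-1-x$ and $t_0=(1-\theta)/(1+\theta)$. For $t\ge t_0$, we have $\psi''(t)\le\alpha(\alpha-1)e^{(\alpha-1)(t-1)}/t_0$. Integrating twice from $t=1$ gives
$$
\psi(t)\le\frac{\alpha}{(\alpha-1)t_0}\,g\big((\alpha-1)(t-1)\big).
$$
On $\mathcal G$, we have $p/q\ge t_0$ and $cq\ge1$. Also $1/t_0\le c$, and convexity gives $s\,g(x)\le g(sx)$ for $s\ge1$. Taking $s=cq$, we find that on $\mathcal G$,
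$$
q\,\psi(p/q)\le\frac{\alpha}{\alpha-1}\,g\big(c(\alpha-1)(p-q)\big). \tag{15}
$$

Fix $m\ge(1-\theta)\beta n$. By (13), $p-q=(\kappa/m)T$, where $T$ is the variable of Lemma 1 for $m$ rows and $f_i=\kappa^{-1}d(P-Q)/d\omega$. By (11), we may take $v=2m/(\beta(e^{\varepsilon_0}+1))$.

Let $\lambda=c(\alpha-1)$. Then $\lambda\kappa/m\le18\alpha\Delta\le18/C_\eta$. For $C_\eta$ large, Lemma 1 therefore applies with $\theta$ in place of $\eta$, and gives
$$
\log\mathbb Ee^{\lambda(p-q)}\le\frac{(1+\theta)\lambda^2(e^{\varepsilon_0}-1)^2}{(m/\beta)(e^{\varepsilon_0}+1)+\frac{4(m/\beta)^2}{(k+C_\eta)d}}\le c\lambda^2\rho_0 .
$$
Since $g\ge0$ and $\mathbb E(p-q)=0$ for each $m$, inequality (15) now yields
$$
\mathbb E\big[q\,\psi(p/q);\mathcal G\big]\le\frac\alpha{\alpha-1}\Big(e^{c^3(\alpha-1)^2\rho_0}-1\Big)\le e^{c^3\alpha(\alpha-1)\rho_0}-1. \tag{16}
$$
The last step uses $s(e^x-1)\le e^{sx}-1$ for $s\ge1$.

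**Step 4: conclusion.** Substitute (14) and (16) into (12), and use $e^x+y\le e^{x+y}$ for $x,y\ge0$. This gives $D_\alpha\le\alpha(c^3\rho_0+C_\theta\Delta^2)$. By the hypothesis on $n$,
$$
\frac{\Delta^2}{\rho_0}=\frac{e^{\varepsilon_0}+1}n+\frac4{(k+C_\eta)d}\le\frac6{C_\eta}.
$$
For $C_\eta\ge12C_\theta/\eta$, we conclude that $D_\alpha\le\alpha(1+\eta)\rho_0=\alpha\rho$. ∎

## D Proof of Theorem 2

Let $\pi=1/(1+e^{\varepsilon_0})$. On input $x\in\{0,1\}$, the randomizer reports $\mathsf b\,e_{\mathsf j}$. The index $\mathsf j$ is uniform on $[d]$, and the independent bit $\mathsf b$ equals $x$ with probability $1-\pi$. Take $X=(0,\dots,0)$ and $X'=(1,0,\dots,0)$. Let $P$ and $Q$ be the corresponding laws of $\mathsf Z=\mathsf{SY}$, with densities $p$ and $q$ with respect to a common measure.

**The first bound.** Let $W=\|\mathsf Z\|_F^2$, and let $\operatorname{Var}_t$ denote variance under $tP+(1-t)Q$. Taylor's formula for $x\log x$ and the Cauchy–Schwarz inequality give
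$$
D_\alpha(P\|Q)\ge\mathrm{KL}(P\|Q)=\int_0^1(1-t)\int\frac{(p-q)^2}{tp+(1-t)q}\,dt\ge\frac{(\mathbb E_PW-\mathbb E_QW)^2}{2\max_t\operatorname{Var}_tW}. \tag{17}
$$

Let $N_j$ count the reports equal to $e_j$. Given $\mathsf Y$, the columns of $\mathsf Z$ are independent with laws $\mathcal N(0,N_j\mathbb I_k)$. Hence
$$
\mathbb E[W\mid\mathsf Y]=k\sum_jN_j,\qquad\operatorname{Var}(W\mid\mathsf Y)=2k\sum_jN_j^2 .
$$
In particular, $|\mathbb E_PW-\mathbb E_QW|=k(1-2\pi)=k\pi(e^{\varepsilon_0}-1)$.

Under each mixture the reports remain independent, and the first user's bit has mean at most $e^{\varepsilon_0}\pi$. Thus $\operatorname{Var}_tN_j\le\mathbb E_tN_j\le\pi n'/d$. Since $\frac14\le(1-\pi)^2=e^{\varepsilon_0}\pi(1-\pi)$, we also have
$$
\operatorname{Var}_t\sum_jN_j\le(n-1)\pi(1-\pi)+\tfrac14\le n'\pi(1-\pi).
$$
The law of total variance gives
$$
\operatorname{Var}_tW\le k^2n'\pi(1-\pi)+2k\pi n'+2k\pi^2n'^2/d .
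$$
Substitute this into (17), and use $(1-\pi)/\pi=e^{\varepsilon_0}$ and $1/\pi\le2e^{\varepsilon_0}$. This proves the first bound.

**The second bound.** Up to a null set, the event $E=\{\mathsf Z=0\}$ occurs exactly when all the bits are zero. Therefore $P(E)=(1+e^{-\varepsilon_0})^{-n}\ge\exp(-ne^{-\varepsilon_0})$ and $Q(E)=e^{-\varepsilon_0}P(E)$. By data processing,
$$
D_\alpha(P\|Q)\ge\frac{\log\big(P(E)^\alpha Q(E)^{1-\alpha}\big)}{\alpha-1}=\varepsilon_0+\frac{\log P(E)}{\alpha-1}\ge\varepsilon_0-\frac{ne^{-\varepsilon_0}}{\alpha-1}.\qquad∎
$$
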